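# Limits of Parameter Estimation in Optimal Tolling Under Heterogeneous Entropy Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Congestion tolls must often be set before road latencies and commuter behavior are known. For linear latencies and a common logit entropy parameter $\beta$, Chiu and Sastry used exact equilibrium flows and noisy travel times to obtain regret $O(\sqrt T\ln T)$ and estimation error $\tilde O(T^{-1/2})$ over $T$ iterations. This work determines how far these rates can be improved when $\beta$ varies across commuters and has no positive lower bound. We construct a continuum of two-arc instances, with nearly homogeneous commuters, that have different optimal flows but identical flows under every toll. For networks with $|A|$ arcs and latency slopes at least $c_\theta$, we deduce that the optimal worst-case regret is $\Theta(|A|\ln T/c_\theta)$ as $T\to\infty$, provided every arc reports a travel time at each iteration. Without that proviso, regret $\Omega(\sqrt T)$ can be forced. Finally, on two arcs, we find a sharp threshold for estimating the slopes when $\mathbb E[\beta+\beta^{-\alpha}]<\infty$. Let $\alpha^\star$ be the infimum of the real parts of the nontrivial zeros of the Riemann zeta function. If $\alpha=0$ or $\alpha<\alpha^\star$, the rate $T^{-1/2}$ cannot be improved. If $\alpha>\alpha^\star$, one estimator beats every power of $T$ on each fixed instance.

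## I. Introduction

A tolling authority that sees traffic respond weakly to a price faces two explanations. The alternative road may congest quickly, or the commuters may pay little attention to cost. Only the first is an externality, so the two call for different tolls. In the logit Markovian traffic equilibrium [2], [3], they are described by the latency slopes $\theta$ and the entropy parameter $\beta$, respectively.

Several works study what can be learned by varying tolls. For instance, [4] enforces a target Wardrop flow from equilibrium observations, [5] shows that optimal tolls can require latency information as well, and [6] learns near-optimal taxes from equilibrium loads and costs. Closest to this work, Chiu and Sastry [1] estimate $\theta$ and $\beta$ jointly, adapting the least-squares method of [7], and prove a regret bound of order $\sqrt T\ln T$. They give no lower bound. Their commuters share one value of $\beta$, which exceeds a known constant $c_\beta>0$. They ask whether the knowledge of $c_\beta$ can be relaxed, and whether multiple origin-destination pairs and two-way roads can be handled.

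To locate the limits of this approach, we keep the latency and feedback models of [1] and let $\beta$ follow an unknown distribution. Our main construction (Theorem 1) shows that a change in this distribution can cancel a change in congestion *exactly, under every toll*. This remains possible when all but an arbitrarily small fraction of commuters have almost the same $\beta$.

We then obtain matching bounds. An algorithm that never estimates $\beta$ has expected regret $O(\ln T)$ on every network, including those of [1], if each arc reports at least one travel time per iteration (Theorem 2). For heterogeneous commuters, its leading coefficient is worst-case optimal up to an absolute constant (Theorem 3). On two arcs, the estimation rate $T^{-1/2}$ is optimal or can be improved beyond every power, according to how many moments $1/\beta$ has (Theorem 4). The critical number of moments is $\alpha^\star$, which equals $1/2$ if and only if the Riemann hypothesis holds. No theorem below assumes that hypothesis. Our lower bounds require heterogeneity, and do not apply when all commuters have exactly the same $\beta$.

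On a technical level, the difficulty is to keep every commuter a logit chooser. Unrestricted perception errors can explain almost any behavior [8], whereas heterogeneous logit parameters are known to bias homogeneous estimates [9]. We must show that a nonlinear deformation of a logistic scale mixture is again a *positive* mixture. The deformation solves the fixed-point equation of free convolution with a semicircle law [10], and we recover its mixing density by Möbius inversion, a known device for kernels of this kind [11]. The link between the logistic kernel and zeta zeros is due to Salem [12], and it underlies a recent statistical identification result [13]. Those works concern linear integral equations, without equilibrium feedback.

Our upper bound combines two familiar tools: averaging the current toll with the marginal-cost toll [14], [15], and the recursive analysis of least squares [16]. The almost-everywhere form of our lower bounds is modeled on Rissanen's [17].

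Section II states the model, and Section III gives the construction. Sections IV and V treat regret and estimation, and Section VI lists open questions. Complete proofs appear in the Appendix.

*Notation:* Products of vectors are taken entrywise, and $\|v\|_\theta^2:=\sum_a v_a^2/\theta_a$. We write $\zeta$ for the Riemann zeta function and $\operatorname{mob}$ for the Möbius function. Complex powers and logarithms use the principal branch.

## II. Preliminaries

### A. Setup

Consider a directed graph $G=(I,A)$, possibly with cycles, used by finitely many groups of commuters. Group $k$ has demand $g_k>0$, a nonempty set $\mathbf R_k$ of cycle-free routes, and a *population* $\mu_k$, which is a probability distribution of entropy parameters on $(0,\infty)$. The total demand is $\bar g:=\sum_kg_k\ge1$.

**Assumption 1 (Linear Latencies).** Under flow $w_a$ and toll $p_a\ge0$, arc $a$ has latency $\theta_aw_a$, with $\theta_a>0$, and cost $c_a=\theta_aw_a+p_a$.

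A commuter in group $k$ with parameter $\beta$ takes route $r$ with probability $P_{k,\beta}(r)\propto e^{-\beta c(r)}$, where $c(r):=\sum_{a\in r}c_a$. On an acyclic network with all routes allowed, this is the distribution generated by the arc-by-arc logit choices of [1]; see [2]. Define
$$
\Phi(c):=\sum_kg_k\int-\frac1\beta\ln\Big(\frac1{|\mathbf R_k|}\sum_{r\in\mathbf R_k}e^{-\beta c(r)}\Big)d\mu_k(\beta).
$$
The integrand lies between the smallest and largest route costs, is concave in $c$, and has gradient in $[0,1]^{|A|}$. Thus $\Phi$ is finite, concave and continuously differentiable, and $\nabla\Phi(c)$ is the arc flow under costs $c$. The *equilibrium flow* $\bar w(p)$ solves $w=\nabla\Phi(\theta w+p)$.

### B. Socially Optimal Tolls

**Definition 1 (Perturbed Total Latency).** With $w=\bar w(p)$ and $c=\theta w+p$, let
$$
L(p):=\sum_a\theta_aw_a^2+\sum_kg_k\int\frac1\beta\,\mathrm{KL}(P_{k,\beta}\,\|\,\mathrm{Unif}(\mathbf R_k))\,d\mu_k(\beta).
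$$

Substituting $P_{k,\beta}$ gives $L(p)=\Phi(c)-\langle p,w\rangle$. In the setting of [1], the chain rule for entropy shows that $L$ differs from the objective used there by a constant, so the regrets coincide.

**Proposition 1.** Each toll has a unique equilibrium, and there is a toll $p^\star$ whose equilibrium $w^\star$ satisfies $p^\star=\theta w^\star$. For any toll $p$, set $e:=p-p^\star$ and $v:=\theta(\bar w(p)-w^\star)$. Then
$$
\|e+2v\|_\theta\le\|e\|_\theta,\qquad \|v\|_\theta^2\le L(p)-L(p^\star)\le\|e\|_\theta^2. \tag{1}
$$

*Proof (Sketch).* All claims follow from the concavity of $\Phi$; see Appendix A. ∎

### C. Online Learning Problem

At iteration $t$, the authority sets $p^t$ and observes $w^t=\bar w(p^t)$ exactly. It also observes travel times
$$
\ell_{a,j}^t=\theta_aw_a^t+\epsilon_{a,j}^t,\qquad j=1,\dots,n_a^t,
$$
where the errors are independent, centered and 1-subGaussian. In all lower bounds they are standard Gaussian.

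**Assumption 2 (Reports).** Except in Theorem 3(b), $n_a^t=\max\{1,\lfloor w_a^t\rfloor\}$.

This agrees with [1], which takes $n_a^t=\lfloor w_a^t\rfloor$ and assumes $w_a^t\ge1$. A policy may be randomized and may depend on $T$. Its regret is
$$
R_T:=\sum_{t=1}^T\big[L(p^t)-L(p^\star)\big].
$$
An *estimator* is a policy that also outputs $\hat\theta$ after $T$ iterations.

We replace the bound $\beta>c_\beta$ of [1] by a moment condition.

**Definition 2 (Population Classes).** For $\alpha\ge0$, let $\mathcal M_\alpha$ consist of the populations with $\int(\beta+\beta^{-\alpha})\,d\mu<\infty$. A population is *$\varepsilon$-homogeneous* around $\beta^\circ$ if it gives mass at least $1-\varepsilon$ to $[(1-\varepsilon)\beta^\circ,(1+\varepsilon)\beta^\circ]$. Set
$$
\alpha^\star:=\inf\{\operatorname{Re}\rho:\ \zeta(\rho)=0,\ 0<\operatorname{Re}\rho<1\},
$$
and call $\alpha$ *subcritical* if $\alpha=0$ or $0<\alpha<\alpha^\star$.

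These zeros are symmetric under $\rho\mapsto1-\rho$. Hence $\zeta$ has no zeros with real part above $1-\alpha^\star$, and $\alpha^\star\le1/2$, with equality exactly when the Riemann hypothesis holds.

## III. Main Construction

Section III-A reduces the two-arc network to one equation. Section III-B builds instances that flows cannot distinguish, and Section III-C bounds what travel times reveal about them.

### A. The Two-Arc Network

Let one group, with demand $g\ge1$ and population $\mu$, choose between two parallel arcs. Define
$$
u:=\frac{w_1-w_2}{g},\qquad \kappa:=\frac{g(\theta_1+\theta_2)}2,\qquad b:=\frac{g(\theta_2-\theta_1)}2,
$$
$$
F_\mu(x):=\int\tanh(\beta x/2)\,d\mu(\beta).
$$
The function $F_\mu$ is an odd increasing bijection from $\mathbb R$ to $(-1,1)$; let $Q_\mu$ be its inverse. Since $u=F_\mu(c_2-c_1)$, the equilibrium satisfies
$$
Q_\mu(u)+\kappa u=p_2-p_1+b. \tag{2}
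$$
Under $p^\star$ the costs are $2\theta w^\star$, so the optimal value $u^\star$ satisfies
$$
Q_\mu(u^\star)+2\kappa u^\star=2b. \tag{3}
$$

### B. Instances with Identical Flows

By (2), raising $\kappa$ by $s$ is invisible if $Q_\mu(u)$ can be lowered by $su$. The next lemma converts a change in the response curve into a change in the density of $y=\pi/\beta$. Write
$$
\varphi(y):=(1+y)^{-\alpha}\ln^{-2}(e+y).
$$

**Lemma 1.** Let $\alpha$ be subcritical. Let $D$ be holomorphic on $\{|\arg z|<2\pi/3\}$ and real on $(0,\infty)$. Suppose that, for some $d_0\in\mathbb R$ and $\delta>0$,
$$
|D(z)-d_0z|\le\delta|z|^{3/2}\quad(|z|\le2),\qquad |D(z)|\le\delta/|z|\quad(|z|\ge1/2).
$$
Then there is a real function $h$ such that, for all $x,y>0$,
$$
D(x)=\int_0^\infty\tanh\Big(\frac{\pi x}{2y}\Big)h(y)\frac{dy}y,\qquad |h(y)|\le C_\alpha\delta\min\{y^{3/2},1\}\varphi(y),
$$
where $C_\alpha$ depends only on $\alpha$. Moreover, $\int_0^\infty h(y)\,dy/y=0$.

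*Proof (Sketch).* The poles of $\tanh$ lie at odd multiples of $i\pi/2$, so $h$ is obtained from $\operatorname{Re}D(iv)$ by Möbius inversion over odd integers. Cancellation in the Möbius function gives the decay. Appendix B has the full argument. ∎

**Theorem 1.** Let $\alpha$ be subcritical, $\beta^\circ>0$ and $\varepsilon\in(0,1)$. There exist $s_0>0$ and populations $\mu_s\in\mathcal M_\alpha$, for $s\in[0,s_0]$, all $\varepsilon$-homogeneous around $\beta^\circ$, such that
$$
Q_{\mu_s}(u)=Q_{\mu_0}(u)-su,\qquad u\in(-1,1). \tag{4}
$$
Consequently, for any demand $g$ and slopes $\theta^\circ$, the two-arc instances
$$
\big(\theta^\circ+(s/g)(1,1),\ \mu_s\big),\qquad s\in[0,s_0], \tag{5}
$$
have the same equilibrium flow under every toll. If $\theta_1^\circ\ne\theta_2^\circ$, their optimal flows are pairwise distinct.

*Proof (Sketch).* We take $\mu_0$ to be a narrow lognormal distribution plus a small component whose density is comparable to the bound on $h$. For small $s$, that component absorbs the negative part of the correction given by Lemma 1. Appendix C has the full argument. ∎

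### C. Information in Travel Times

**Lemma 2.** Take $K$ arc-disjoint two-arc networks, each with its own group of demand $g\ge1$, and let the $k$-th be instance $s_k$ of (5). Every set $E\subset[0,s_0]^K$ of positive measure carries a prior for which, with some $t_0>0$, every estimate $\hat s$ based on $t\geq 0$ iterations satisfies
$$
\mathbb E\|\hat s-s\|_2^2\ge\frac{K}{2\pi e\,g\,(t+t_0)}.
$$

*Proof (Sketch).* Each iteration can be simulated from one Gaussian observation of $s$; see Appendix D. ∎

## IV. Regret Analysis

We first give an algorithm that runs separately on each arc and takes no parameter bounds as input.

**Algorithm 1: Tolling Without Entropy Parameter Estimation**

Initialize $p_a^1=0$, $V_a^0=1$ and $W_a^0=0$. At each iteration $t$, apply $p^t$ and update every arc $a$:

1. $V_a^t\gets V_a^{t-1}+n_a^t(w_a^t)^2$ and $W_a^t\gets W_a^{t-1}+w_a^t\sum_j\ell_{a,j}^t$.
2. $\hat\theta_a^t\gets\max\{0,W_a^t/V_a^t\}$.
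3. $p_a^{t+1}\gets\frac13p_a^t+\frac23\hat\theta_a^tw_a^t$.

**Theorem 2.** Under Assumptions 1 and 2, on every network and for all populations, Algorithm 1 satisfies
$$
\mathbb E R_T\le\sum_{a\in A}\theta_a\Big(1+\frac32(w_a^\star)^2\Big)+2\ln(1+T\bar g^3)\sum_{a\in A}\frac1{\theta_a}.
$$

*Proof (Sketch).* By (1), the toll error contracts by a factor of three at each iteration, up to the least-squares error, and the regret is quadratic in the toll error. Appendix E has the full argument. ∎

Theorem 1 now supplies the converse.

**Theorem 3.** Let $\alpha$ be subcritical, $c_\theta>0$ and $\varepsilon\in(0,1)$. The following hold for instances with slopes in $[c_\theta,4c_\theta]$ and $\varepsilon$-homogeneous populations in $\mathcal M_\alpha$.

(a) Join $K$ two-arc networks in series, each with its own group of demand 4, so that $|A|=2K$. There is a family of instances indexed by $s\in[0,s_0]^K$, with all optimal arc flows above 1, on which every policy satisfies
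$$
\liminf_{T\to\infty}\ \sup_s\frac{\mathbb E_sR_T}{\ln T}\ge\frac{|A|}{22000\,c_\theta}.
$$
The same lower bound holds for $\limsup_T\mathbb E_sR_T/\ln T$ at almost every fixed $s$.

(b) Suppose $n_a^t=\lfloor w_a^t\rfloor$, so that an arc with flow below 1 reports nothing. There is a family of two-arc instances with demand $5/4$ on which, for all large $T$, every policy satisfies
$$
\sup_s\mathbb E_sR_T\ge\min\Big\{\frac{c_\theta}{100},\frac1{1250\,c_\theta}\Big\}\sqrt T.
$$

*Proof (Sketch).* A nearly optimal flow yields an accurate estimate of $s$, which Lemma 2 limits. In (b), each report also costs a fixed amount of regret. Appendix F has the full argument. ∎

**Remark 1.** In the setting of [1], Theorem 2 replaces $\sqrt T\ln T$ by $\ln T$, in expectation. It needs neither $c_\beta$ nor the cost-gap assumption of [1], and it covers multiple origin-destination pairs and two-way roads with cycle-free routes. Its leading coefficient is at most $2|A|/c_\theta$, which Theorem 3(a) matches up to an absolute constant.

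## V. Estimation Rate Analysis

We now show that the restriction on $\alpha$ in Theorem 1 is sharp. Fix a two-arc instance with $\mu\in\mathcal M_\alpha$, where $\alpha>\alpha^\star$, and a zero $\rho$ of $\zeta$ with $0<\operatorname{Re}\rho<\alpha$. Let $U$ be the inverse of $u\mapsto Q_\mu(u)+\kappa u$. By (2), tolls produce $u=U(p_2-p_1+b)$, so flows determine both $b$ and $U$. They therefore determine
$$
M(\lambda):=\int_0^\infty\big(x-\lambda U(x)\big)^\rho\,U'(x)\,dx.
$$

**Lemma 3.** The function $M$ is holomorphic on $\{\operatorname{Re}\lambda<\kappa+1/F_\mu'(0)\}$, is not identically zero, and satisfies $M(\kappa)=0$.

*Proof (Sketch).* The value $M(\kappa)$ is a complex moment of a logistic scale mixture, and has $\zeta(\rho)$ as a factor; see Appendix G. ∎

**Theorem 4.** Consider the two-arc network with known demand $g\ge1$ and a known upper bound $C_\theta$ on the slopes.

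(a) If $\alpha$ is subcritical, then on any family (5), every estimator satisfies
$$
\limsup_{T\to\infty}\ T\,\mathbb E_s\|\hat\theta-\theta\|_2^2\ge\frac1{2\pi e\,g^3}\quad\text{for almost every }s.
$$

(b) If $\alpha>\alpha^\star$, there is one estimator that satisfies
$$
\mathbb E\|\hat\theta-\theta\|_2^2=O(T^{-j})\quad\text{for every }j\ge1
$$
on every instance with $\mu\in\mathcal M_\alpha$. The implied constant depends on $j$ and on the instance.

In particular, the Riemann hypothesis is false if and only if, for some $\alpha<1/2$, an estimator has mean squared error $o(1/T)$ on every instance with $\mu\in\mathcal M_\alpha$.

*Proof (Sketch).* Part (a) follows from Lemma 2. For (b), we compute $M$ from flows by quadrature, and use travel times only to select the correct zero. Appendix H has the full argument. ∎

**Remark 2.** Averaging travel times under a fixed toll attains the rate in (a). Part (b) applies to every $\alpha>1/2$, and hence to a common $\beta$, although it relies on exact flows and very large tolls. The zero-free half-plane $\operatorname{Re}z>7/8$ of the recent preprint [18] gives $\alpha^\star\ge1/8$, so that every $\alpha<1/8$ is subcritical. Our proofs do not use [18].

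## VI. Conclusion and Future Work

This work shows that arbitrarily slight heterogeneity in the entropy parameter, with a heavy enough tail near zero, can hide a change in congestion from every flow observation. For such populations, logarithmic regret and estimation error of order $T^{-1/2}$ are the best possible in the worst case.

Several questions remain. Theorem 4 does not cover the endpoint $\alpha=\alpha^\star>0$, and part (b) is proved only for two arcs. That estimator also ignores the cost of exploration, so we have not determined the optimal regret for $\alpha>\alpha^\star$. Finally, $s_0$ depends on $\varepsilon$ in a way we have not quantified, so our lower bounds are asymptotic in $T$.

## Appendix

Below, $C$ denotes a positive constant that may change between occurrences. It never depends on $s$ or $T$.

### A. Proof of Proposition 1

A flow $w$ is an equilibrium exactly when $c=\theta w+p$ is a critical point of $\Phi(c)-\frac12\|c-p\|_\theta^2$. This function is strongly concave, so it has exactly one critical point. Let $c^\star$ maximize $\Phi(c)-\frac14\|c\|_\theta^2$, and set $w^\star:=\nabla\Phi(c^\star)$. Then $c^\star=2\theta w^\star$, so $w^\star$ is the equilibrium under $p^\star:=\theta w^\star$.

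For any $p$, we have $c-c^\star=v+e$. Concavity gives $\langle w-w^\star,v+e\rangle\le0$, that is,
$$
\|v\|_\theta^2\le-\sum_ae_av_a/\theta_a .
$$
Expanding the square gives $\|e+2v\|_\theta\le\|e\|_\theta$, and the Cauchy–Schwarz inequality gives $\|v\|_\theta\le\|e\|_\theta$. Next,
$$
L(p)-L(p^\star)=\Phi(c)-\Phi(c^\star)-\langle e,w\rangle-\langle w^\star,v\rangle .
$$
By concavity, $\langle w,v+e\rangle\le\Phi(c)-\Phi(c^\star)\le\langle w^\star,v+e\rangle$. Therefore
$$
\|v\|_\theta^2\le L(p)-L(p^\star)\le\langle e,w^\star-w\rangle\le\|e\|_\theta\|v\|_\theta\le\|e\|_\theta^2.\qquad∎
$$

### B. Proof of Lemma 1

Constants in this proof depend only on $\alpha$.

*1) Cancellation.* For $v\ge1$, we have $1+y\le v(1+y/v)$ and $\ln(e+y)\le(1+\ln v)\ln(e+y/v)$. Since $\varphi$ is decreasing and $\alpha<1/2$,
$$
\varphi(y/v)\le C\varphi(y)\max\{1,v^{3/4}\},\qquad y,v>0. \tag{6}
$$
We use two classical facts.

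- We have $\sum_{n\ge1}\operatorname{mob}(n)/n=0$, and $\sum_{n\le X}\operatorname{mob}(n)=O(Xe^{-c_0\sqrt{\ln X}})$ for some $c_0>0$ [19, Section 6.2].
- If $1/2\le\Theta<1$ and $\zeta$ has no zeros with real part above $\Theta$, then $\sum_{n\le X}\operatorname{mob}(n)=O(X^{\Theta+\eta})$ for every $\eta>0$ [20, Proposition 5.14].

Let $N_0(X):=\sum_{n\le X}\operatorname{mob}(n)/n=-\sum_{n>X}\operatorname{mob}(n)/n$. Partial summation gives $|N_0(X)|\le C\varphi(X)$, by the first fact if $\alpha=0$, and by the second with $\Theta=1-\alpha^\star$ otherwise.

Let $N(X)$ be the sum of $\operatorname{mob}(n)/n$ over odd $n\le X$. Then $N_0(X)=N(X)-\frac12N(X/2)$, so $N(X)=\sum_{j\ge0}2^{-j}N_0(X/2^j)$. By (6),
$$
|N(X)|\le C\varphi(X). \tag{7}
$$

*2) Boundary values.* Set $q(v):=\operatorname{Re}D(iv)$ for $v>0$. The term $d_0z$ has zero real part on the imaginary axis. Apply Cauchy's estimate on the disc of radius $v/4$ around $iv$, to $D(z)-d_0z$ if $v\le1$ and to $D$ otherwise. This gives
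$$
|q(v)|+v|q'(v)|\le C\delta\min\{v^{3/2},v^{-1}\}. \tag{8}
$$
With $D(0):=0$, the function $D$ is bounded and continuous on the closed right half-plane, and $D(\bar z)=\overline{D(z)}$. The Poisson formula therefore gives
$$
D(x)=\frac2\pi\int_0^\infty\frac{x\,q(v)}{x^2+v^2}\,dv,\qquad x>0. \tag{9}
$$

*3) Inversion.* Define
$$
h(y):=\frac12\sum_{n\text{ odd}}\frac{\operatorname{mob}(n)}n\,q(y/n).
$$
Since $|q(v)|\le C\delta v^{3/2}$, the following double series converges absolutely, and
$$
2\sum_{n\text{ odd}}\frac{h(v/n)}n=\sum_{l\text{ odd}}\frac{q(v/l)}l\sum_{n\mid l}\operatorname{mob}(n)=q(v). \tag{10}
$$
Writing $q(y/n)=\int_0^{y/n}q'(v)\,dv$ gives $h(y)=\frac12\int_0^yN(y/v)q'(v)\,dv$. By (6)–(8),
$$
|h(y)|\le C\delta\varphi(y)\int_0^y\min\{v^{3/2},v^{-1/4}\}\frac{dv}v\le C\delta\min\{y^{3/2},1\}\varphi(y).
$$
In particular, $h$ is integrable against $dy/y$.

*4) Verification.* The expansion
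$$
\tanh\Big(\frac{\pi x}{2y}\Big)=\frac4\pi\sum_{n\text{ odd}}\frac{xy}{x^2+n^2y^2}
$$
has positive terms, so Fubini's theorem applies. Substituting $v=ny$, and then using (10) and (9), we obtain
$$
\int_0^\infty\tanh\Big(\frac{\pi x}{2y}\Big)h(y)\frac{dy}y=\frac4\pi\int_0^\infty\frac x{x^2+v^2}\sum_{n\text{ odd}}\frac{h(v/n)}n\,dv=D(x).
$$
Letting $x\to\infty$ gives $\int_0^\infty h(y)\,dy/y=0$ by dominated convergence. ∎

### C. Proof of Theorem 1

*1) The base population.* Define probability densities with respect to $dy/y$ by
$$
m_1(y)\propto e^{-\nu\ln^2(y\beta^\circ/\pi)},\qquad m_2(y)\propto y^{3/2}(1+y)^{-3/2}\varphi(y),
$$
and set $m:=(1-\varepsilon/2)m_1+(\varepsilon/2)m_2$. Let $\mu_0$ be the law of $\beta=\pi/y$ under $m(y)\,dy/y$. Both $m(y)/y$ and $y^\alpha m(y)$ are integrable against $dy/y$, so $\mu_0\in\mathcal M_\alpha$. Fix $\nu$ so large that $\mu_0$ has mass at most $3\varepsilon/4$ outside $[(1-\varepsilon)\beta^\circ,(1+\varepsilon)\beta^\circ]$.

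On the sector $S:=\{|\arg z|<3\pi/4\}$, we have
$$
|1+z|\ge\frac{1+|z|}3,\qquad |e+z|\ge\max\Big\{\frac e{\sqrt2},\frac{e+|z|}3\Big\},\qquad |m_1(z)|\le e^{\nu\pi^2}m_1(|z|).
$$
Hence $m$ is holomorphic on $S$, and
$$
|m(z)|\le C\min\{|z|^{3/2},1\}\varphi(|z|)\le Cm(|z|). \tag{11}
$$

*2) Its response curve.* Write $F:=F_{\mu_0}$ and $f_0:=F'(0)$. The substitution $y=z/v$ gives, for $z>0$,
$$
F(z)=\int_0^\infty\tanh(\pi v/2)\,m(z/v)\frac{dv}v,
$$
$$
F'(z)=\frac\pi{2z}\int_0^\infty\operatorname{sech}^2(\pi v/2)\,m(z/v)\,dv,
$$
$$
f_0-F'(z)=\frac\pi{2z}\int_0^\infty\tanh^2(\pi v/2)\,m(z/v)\,dv.
$$
By (11), the right sides are holomorphic on $S$. Thus $F$ extends to $S$, and all three identities hold there. Bound $|m(z/v)|$ by $Cm(|z|/v)$ in the first, by $C$ in the second, and by $C(|z|/v)^{3/2}$ in the third. Together these give, on $S$,
$$
|F(z)|\le C\min\{|z|,1\},\qquad |F'(z)|\le\frac C{1+|z|},\qquad |F'(z)-f_0|\le C|z|^{1/2}. \tag{12}
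$$

*3) The deformed curve.* Let $|\arg z|<2\pi/3$. The disc $\{|\omega-z|\le|z|/4\}$ lies in $S$, because $\arcsin(1/4)<\pi/12$. By (12), for all small $s\ge0$, uniformly in $z$, the map $\omega\mapsto z+sF(\omega)$ is a $\frac12$-contraction of this disc into itself. Its iterates from $\omega=z$ converge locally uniformly to a holomorphic function $\omega(z)$, positive for $z>0$, with
$$
\omega(z)=z+sF(\omega(z)). \tag{13}
$$
Set $D(z):=F(\omega(z))-F(z)$. Then
$$
D(z)=sF(\omega)\int_0^1F'\big(z+\tau(\omega-z)\big)\,d\tau,
$$
so (12) gives $|D(z)|\le Cs/|z|$.

For $|z|\le2$, the integral equals $f_0+O(|z|^{1/2})$. Also $F(\omega)=f_0\omega+O(|z|^{3/2})$, so (13) gives $(1-sf_0)F(\omega)=f_0z+O(|z|^{3/2})$. Hence, for $s\le1/(2f_0)$,
$$
\Big|D(z)-\frac{sf_0^2}{1-sf_0}\,z\Big|\le Cs|z|^{3/2}.
$$

*4) Positivity.* By Lemma 1 and (11), $D$ is represented by a function $h_s$ with $\int h_s\,dy/y=0$ and $|h_s|\le Csm$. Choose $s_0$ so small that $|h_s|\le m/3$ for all $s\le s_0$. Then $m+h_s$ is a probability density. The corresponding population $\mu_s$ lies in $\mathcal M_\alpha$ and is $\varepsilon$-homogeneous around $\beta^\circ$.

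For $x>0$, we have $F_{\mu_s}(x)=F(x)+D(x)=F(\omega(x))$. If this value is $u$, then (13) reads $x=Q_{\mu_0}(u)-su$. This proves (4) for $u>0$, and oddness gives the rest.

*5) Flows.* In (5), $b$ is constant and $\kappa=\kappa^\circ+s$, where $\kappa^\circ$ corresponds to $\theta^\circ$. By (4), equation (2) does not depend on $s$. Equation (3) becomes
$$
Q_{\mu_0}(u^\star)+(2\kappa^\circ+s)u^\star=2b. \tag{14}
$$
If $b\ne0$, its solution $u^\star(s)$ is continuous and strictly monotone in $s$. ∎

### D. Proof of Lemma 2

By Theorem 1, the flows are a function of the tolls that does not depend on $s$. Given the flows, the vector of reports from network $k$ is a known vector plus $s_kd+\mathcal N(0,\mathrm{Id})$, where $d$ is known and
$$
\|d\|_2^2=\frac{n_1w_1^2+n_2w_2^2}{g^2}\le g.
$$
Given $Z\sim\mathcal N(s_k,1/g)$, the vector $Zd+\mathcal N(0,\mathrm{Id}-dd^\top/g)$ has the law of $s_kd+\mathcal N(0,\mathrm{Id})$. Thus $t$ iterations of any policy can be simulated from $t$ independent samples of $\mathcal N(s,\mathrm{Id}/g)$ and independent randomness.

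By the Lebesgue density theorem, some cube of side $\delta>0$ meets $E$ in a set of measure at least $(\delta/2)^K$. Let $s$ be uniform on this intersection. Its differential entropy is at least $K\ln(\delta/2)$. Each coordinate has variance at most $\delta^2/4$, so the mutual information between $s$ and the samples is at most $\frac K2\ln(1+tg\delta^2/4)$.

The conditional entropy of $s$ is therefore at least $-\frac K2\ln(tg+4/\delta^2)$. Since Gaussians maximize entropy for a given second moment, it is also at most $\frac K2\ln(2\pi e\,\mathbb E\|\hat s-s\|_2^2/K)$. The claim follows with $t_0=4/(g\delta^2)$. ∎

### E. Proof of Theorem 2

*1) Toll errors.* Let $e^t,v^t$ be the vectors of Proposition 1 for $p^t$, and set $\xi^t:=(\hat\theta^t-\theta)w^t$. The update gives $e^{t+1}=\frac13(e^t+2v^t)+\frac23\xi^t$. By convexity and (1),
$$
\|e^{t+1}\|_\theta^2\le\tfrac13\|e^t\|_\theta^2+\tfrac23\|\xi^t\|_\theta^2 .
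$$
Summing over $t$, and using $e^1=-\theta w^\star$ and (1), we obtain
$$
R_T\le\sum_{t=1}^T\|e^t\|_\theta^2\le\frac32\sum_a\theta_a(w_a^\star)^2+\sum_{t=1}^T\|\xi^t\|_\theta^2. \tag{15}
$$

*2) Estimation errors.* Fix an arc $a$. Write $V_t:=V_a^t$, $d_t:=V_t-V_{t-1}$ and $S_t:=W_a^t-\theta_aV_t$. Then $S_0=-\theta_a$, and $(\xi_a^t)^2\le d_tS_t^2/V_t^2$ because $n_a^t\ge1$.

The past determines $V_t$. Given the past, $S_t-S_{t-1}$ is centered with variance at most $d_t$. Since $(V_t+d_t)V_{t-1}\le V_t^2$ and $d_t/V_t\le\min\{1,\ln(V_t/V_{t-1})\}$,
$$
\mathbb E\Big[\frac{S_t^2}{V_t}+\frac{d_tS_t^2}{V_t^2}\Big]\le\mathbb E\Big[(S_{t-1}^2+d_t)\frac{V_t+d_t}{V_t^2}\Big]\le\mathbb E\Big[\frac{S_{t-1}^2}{V_{t-1}}+2\ln\frac{V_t}{V_{t-1}}\Big].
$$
Telescoping, with $d_t\le\bar g^3$, gives $\sum_t\mathbb E(\xi_a^t)^2\le\theta_a^2+2\ln(1+T\bar g^3)$. Divide by $\theta_a$, sum over arcs, and substitute into (15). ∎

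### F. Proof of Theorem 3

*1) Reduction to estimation.* Take the family (5) with $\theta^\circ=(c_\theta,3c_\theta)$, and write $Q:=Q_{\mu_0}$. This function is continuously differentiable on $[0,1/2]$. Multiplying all entropy parameters by a common factor divides both $Q$ and $s$ in (4) by that factor. It preserves $\mathcal M_\alpha$, and preserves $\varepsilon$-homogeneity around the rescaled center. We may therefore assume
$$
0\le Q'\le gc_\theta/2\ \text{ on }[0,1/2],\qquad s_0\le gc_\theta/2 .
$$
The slopes then lie in $[c_\theta,4c_\theta]$. Equation (14) reads
$$
Q(u^\star)+(4gc_\theta+s)u^\star=2gc_\theta,
$$
so $2/5\le u^\star(s)<1/2$. Subtracting the equations for $s$ and $s'$ gives
$$
5gc_\theta\,|u^\star(s)-u^\star(s')|\ge\tfrac25|s-s'|.
$$
Let $u^t$ be the value of $u$ at iteration $t$. Project it onto the interval $u^\star([0,s_0])$, and let $\hat s^t$ be the preimage of the projection. Since $u^t$ is a function of $p^t$ alone, $\hat s^t$ is an estimate based on $t-1$ iterations. By (1),
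$$
L(p^t)-L(p^\star)\ge c_\theta g^2\big(u^t-u^\star(s)\big)^2\ge\frac4{625c_\theta}(\hat s^t-s)^2. \tag{16}
$$

*2) Part (a).* With $g=4$, both optimal flows exceed 1. The regret adds over the $K$ networks. By (16) and Lemma 2, every set $E$ of positive measure satisfies
$$
\sup_{s\in E}\mathbb E_sR_T\ge\frac4{625c_\theta}\sum_{t=0}^{T-1}\frac K{8\pi e(t+t_0)}=\frac{(1+o(1))\,|A|\ln T}{2500\pi e\,c_\theta}.
$$
Since $2500\pi e<22000$, taking $E$ to be the whole cube proves the first claim. If the second claim failed, then for some $T_0$ the set
$$
E=\big\{s:\ \mathbb E_sR_T\le|A|\ln T/(22000c_\theta)\text{ for all }T\ge T_0\big\}
$$
would have positive measure, contradicting the same bound.

*3) Part (b).* Let $g=5/4$, and compare the instances $0$ and $s=T^{-1/4}\le s_0$. A report occurs only if $|u^t|\ge3/5$. By (16), such an iteration has regret at least $c_\theta/100$. It yields exactly one report, whose mean differs by at most $s$ between the two instances. By the chain rule, the laws of the histories satisfy
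$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le50s^2\,\mathbb E_0R_T/c_\theta .
$$
If $\mathbb E_0R_T\ge c_\theta\sqrt T/100$, we are done. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. Since $x^2+(x-s)^2\ge s^2/2$ for all $x$,
$$
\mathbb E_0(\hat s^t)^2+\mathbb E_s(\hat s^t-s)^2\ge s^2/4
$$
for every $t$. Summing (16) gives $\mathbb E_0R_T+\mathbb E_sR_T\ge\sqrt T/(625c_\theta)$. ∎

### G. Proof of Lemma 3

Write $F:=F_\mu$, $Q:=Q_\mu$, $f_0:=F'(0)$ and $\sigma:=\operatorname{Re}\rho$. The substitution $u=U(x)$ gives
$$
M(\lambda)=\int_0^1\big(Q(u)+(\kappa-\lambda)u\big)^\rho\,du .
$$
For $0<\operatorname{Re}z<1$, recall that $\int_0^\infty x^{z-1}(e^x+1)^{-1}dx=\Gamma(z)(1-2^{1-z})\zeta(z)$. Since $1-\tanh(x/2)=2/(e^x+1)$, integration by parts and Fubini's theorem give, for $\operatorname{Re}z=\sigma$,
$$
\int_0^1Q(u)^z\,du=\int_0^\infty x^zF'(x)\,dx=2\Gamma(1+z)(1-2^{1-z})\zeta(z)\int\beta^{-z}d\mu .
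$$
Taking $z=\sigma$ shows that $Q^\sigma$ is integrable. Taking $z=\rho$ shows that $M(\kappa)=0$.

Because $F'\le f_0$, we have $Q(u)\ge u/f_0$. The base in the integral for $M$ therefore has positive real part when $\operatorname{Re}\lambda<\kappa+1/f_0$. The integrand is bounded by $C(Q(u)+|\kappa-\lambda|)^\sigma$, so $M$ is holomorphic there. Finally, dominated convergence gives
$$
M(\lambda)/(\kappa-\lambda)^\rho\to\int_0^1u^\rho\,du=\frac1{1+\rho}\ne0
$$
as $\lambda\to-\infty$ along the real axis. ∎

### H. Proof of Theorem 4

*Part (a).* Set $\hat s:=g(\hat\theta_1-\theta_1^\circ)$, so that $\|\hat\theta-\theta\|_2^2\ge(\hat s-s)^2/g^2$. If the claim failed, there would be $B<1/(2\pi eg^3)$, $T_0$, and a set $E$ of positive measure on which $T\,\mathbb E_s\|\hat\theta-\theta\|_2^2\le B$ for all $T\ge T_0$. This contradicts Lemma 2 with $K=1$.

*Part (b).* Keep the notation of Appendix G. Constants may now depend on the instance.

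*1) The estimator.* Let $n:=\lfloor T/6\rfloor$, $\Delta:=n^{-2/3}$ and $\tau:=2^{-n/2}$. Any real toll difference $p_2-p_1$ can be realized with nonnegative tolls.

1. The sign of $u$ is that of $p_2-p_1+b$, and $|b|\le gC_\theta/2$. Use $n$ bisection steps to obtain $\hat b$ with $|\hat b-b|\le gC_\theta2^{-n}$.
2. Apply zero tolls for $n$ iterations. Let $\tilde\kappa$ be the average of $\frac g2(\ell_{1,1}^t/w_1^t+\ell_{2,1}^t/w_2^t)$ over these iterations.
3. For each integer $-n<i\le n$, apply the toll differences $e^{i\Delta}-\hat b$ and $e^{i\Delta+\tau}-\hat b$. Call the observed values of $u$, respectively, $u_i$ and $u_i^+$.
4. Let $\hat\kappa$ be the smallest minimizer of $|\hat M|$ on $[\tilde\kappa-n^{-1/4},\tilde\kappa+n^{-1/4}]$, where
$$
\hat M(\lambda):=\Delta\sum_{-n<i\le n}\big|e^{i\Delta}-\lambda u_i\big|^\rho\ \frac{u_i^+-u_i}\tau,\qquad 0^\rho:=0.
$$
5. Output the projection of $(\hat\kappa-\hat b,\hat\kappa+\hat b)/g$ onto $[0,C_\theta]^2$.

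*2) Smoothness on a logarithmic scale.* Set $Y(\xi):=U(e^\xi)$ and $r(\eta):=e^{-\eta}F(e^\eta)\in(0,f_0]$.

The function $e^{-\eta}\tanh(e^\eta/2)$ has bounded derivatives of all orders. Since $\int\beta\,d\mu<\infty$, so does $r$. Each derivative of positive order of $\tanh(e^\eta/2)$ is $O(\min\{1,e^{-\alpha\eta}\})$. Since $\int\beta^{-\alpha}d\mu<\infty$, the same holds for $F(e^\eta)$.

By the definition of $U$, we have $Y(\xi)=F(e^\eta)$, where
$$
\xi=\eta+\ln(1+\kappa r(\eta)),\qquad \frac{d\xi}{d\eta}=\frac{1+\kappa F'(e^\eta)}{1+\kappa r(\eta)}\ge\frac1{1+\kappa f_0}.
$$
Thus $\eta(\xi)-\xi$ and all its derivatives are bounded. The chain rule gives $|Y^{(j)}(\xi)|\le C_j\min\{1,e^{-\alpha\xi}\}$ for $j\ge1$. Moreover,
$$
e^\xi-\lambda Y(\xi)=e^\xi\,\frac{1+(\kappa-\lambda)r(\eta)}{1+\kappa r(\eta)}. \tag{17}
$$
Uniformly over $\lambda\in J:=[\kappa-\frac1{2f_0},\kappa+\frac1{2f_0}]$, this fraction is bounded above and away from zero, and has bounded derivatives in $\xi$. Hence $\psi_\lambda(\xi):=(e^\xi-\lambda Y(\xi))^\rho\,Y'(\xi)$ satisfies, for all $j\ge0$ and $\lambda\in J$,
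$$
|\psi_\lambda^{(j)}(\xi)|\le C_je^{-\gamma|\xi|},\qquad\gamma:=\min\{\sigma,\alpha-\sigma\}>0. \tag{18}
$$

*3) Quadrature.* We have $M(\lambda)=\int_{\mathbb R}\psi_\lambda(\xi)\,d\xi$. By (18), the Fourier transform of $\psi_\lambda$ decays faster than every power, uniformly on $J$. Poisson summation therefore gives, for every $j$,
$$
\Delta\sum_{i\in\mathbb Z}\psi_\lambda(i\Delta)=M(\lambda)+O(\Delta^j).
$$
Restricting the sum to $-n<i\le n$ changes it by $O(e^{-\gamma n^{1/3}})$.

Since $0<U'\le f_0$ and $Y''$ is bounded, the observations satisfy
$$
u_i=Y(i\Delta)+O(2^{-n}),\qquad \frac{u_i^+-u_i}\tau=Y'(i\Delta)+O(2^{-n/2}).
$$
At the grid points, (17) lies between $C^{-1}e^{-n^{1/3}}$ and $Ce^{n^{1/3}}$. Using the observed values thus changes the sum by $O(ne^{n^{1/3}}2^{-n/2})$. We conclude that
$$
\mathcal E_n:=\sup_{\lambda\in J}|\hat M(\lambda)-M(\lambda)|=O(n^{-j})\quad\text{for every }j.
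$$

*4) Selecting the zero.* By Lemma 3, there is an integer $d\ge1$ such that $|M(\lambda)|\ge C^{-1}|\lambda-\kappa|^d$ on a neighborhood $J'\subset J$ of $\kappa$.

The flows under zero tolls are positive constants. The subGaussian tail bound therefore gives $|\tilde\kappa-\kappa|\le n^{-1/4}$ with probability at least $1-2e^{-\sqrt n/C}$. On this event, for large $n$, the search interval contains $\kappa$ and lies in $J'$. Since $M(\kappa)=0$,
$$
C^{-1}|\hat\kappa-\kappa|^d\le|M(\hat\kappa)|\le|\hat M(\kappa)|+\mathcal E_n\le2\mathcal E_n .
$$
Off this event, the projection bounds the squared error by $2C_\theta^2$. As $\theta=(\kappa-b,\kappa+b)/g$,
$$
\mathbb E\|\hat\theta-\theta\|_2^2\le C\big(\mathcal E_n^{2/d}+4^{-n}+e^{-\sqrt n/C}\big)=O(T^{-j})\quad\text{for every }j.
$$

*The final assertion.* If the Riemann hypothesis holds, every $\alpha<1/2$ is subcritical. Part (a) then applies, with $\theta^\circ$ and $s_0$ small enough to keep the slopes below $C_\theta$. If the hypothesis fails, part (b) applies to any $\alpha\in(\alpha^\star,1/2)$. ∎
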